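# Sharp constants for sparse covariance selection under an arbitrary copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the critical constant $c$ above which a gap of $c(\log p/n)^{1/2}$ between zero and the nonzero correlations permits consistent covariance selection under an arbitrary copula. The observations are independent and identically distributed, $\log p=o(n)$, and the standardized marginals lie in or near a given closed convex sub-Gaussian family. The correlation matrix has largest eigenvalue $p^{o(1)}$ and at most $p^{1+o(1)}$ nonzero entries. The constant is found both for universal thresholding of the sample correlation matrix and for the best selection rule. Their ratio is at most $5/2-\sqrt2\approx1.086$ when the uncertainty about the marginals is of larger order than $(\log p/n)^{1/2}$. It is at most $1+\sqrt2$ when all coordinates have the same, completely known law. Neither bound can be lowered.

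*Keywords:* Copula, Covariance selection, Large correlation matrix, Minimax lower bound, Thresholding

## 1. Introduction

The zero pattern of a large covariance matrix is usually estimated by thresholding. Let $X_l=(X_{1l},\ldots,X_{pl})^T$, $1\le l\le n$, be independent and identically distributed, with mean $\mu$, covariance matrix $(\sigma_{ij})$ and correlation matrix $\Gamma=(\rho_{ij})$. Write $(s_{ij})$ for the sample covariance matrix with divisor $n$, and put
$$r_{ij}=s_{ij}/(s_{ii}s_{jj})^{1/2},\qquad \lambda=(\log p/n)^{1/2}.$$

Bickel and Levina (2008) and Rothman et al. (2009) applied one threshold to all the $s_{ij}$. Jiang (2013) applied one threshold to all the $r_{ij}$ and proved selection consistency when the nonzero $|\rho_{ij}|$ exceed a large multiple of $\lambda$. His moment condition concerns only the marginals and leaves the copula free. He also gave a normal example in which thresholding fails at a small multiple of $\lambda$. Cai and Liu (2011) studentized each $s_{ij}$ before thresholding. Under moment and growth conditions, they obtained consistency when every nonzero $|\sigma_{ij}|$ exceeds $(4+\varepsilon)\lambda$ times the standard deviation of the corresponding centred product. Under further conditions they showed that their threshold level $2\lambda$ cannot be reduced. For independent, identically distributed bounded coordinates, Cai and Jiang (2011) proved that $\max_{i<j}|r_{ij}|/\lambda\to2$ in probability. Sharp boundaries for exact selection in sequence models were found by Butucea et al. (2018) and Gao and Stoev (2020). Our lower bounds use the comparison familiar from that setting, between the largest null statistic and the smallest non-null one.

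In this paper we ask how far the gap in Jiang's theorem can be reduced, by thresholding or by any other rule, for a given family of marginals. A union bound charges all $p^2$ pairs with the largest variance that a product of two uncorrelated coordinates can have. We show that this can overstate the gap for asymmetric marginals. When the eigenvalues of $\Gamma$ are $p^{o(1)}$, all but $p^{1+o(1)}$ pairs obey a second variance bound, which can be much smaller and has an explicit formula. The two variances determine the constants for thresholding and for the best rule. Unlike Jiang's consistency theorem, our upper bounds need a sparsity condition. Our lower bounds also apply to the class without that condition, but we do not determine the constants there.

Section 2 treats thresholding, Section 3 treats arbitrary rules, and Section 4 evaluates the constants in examples. Proofs are given in the Appendix.

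## 2. The separation constant for thresholding the sample correlation matrix

Define
$$G=\{(i,j):i<j,\ \rho_{ij}\ne0\},\qquad \hat G(t)=\{(i,j):i<j,\ |r_{ij}|\ge t\}.$$
Fix a nonempty, convex, weakly closed family $\mathcal F$ of laws with mean 0 and variance 1, such that $\sup_{F\in\mathcal F}\int\exp(\delta x^2)\,dF<\infty$ for some $\delta>0$. One example is a single sub-Gaussian law. Another is the family defined by Condition 1 of Jiang (2013) with given constants. Let
$$\theta_1=\max\{EU^2V^2:\ EUV=0\},\qquad \theta_2=\max\{EU^2V^2:\ E(U\mid V)=E(V\mid U)=0\},\tag{1}$$
where $U$ and $V$ have laws in $\mathcal F$. Then $1\le\theta_2\le\theta_1$. Proposition 1 in the Appendix gives $\theta_2=\max_{F\in\mathcal F}v(F)$, where
$$v(F)=2\int_0^\infty\!\!\int_0^\infty(x+y)\min\{H(x),H(-y)\}\,dx\,dy,\qquad H(x)=\int_{(x,\infty)}u\,dF(u).\tag{2}$$

Suppose that $\mathcal F=\{F\}$. If $F$ is symmetric, taking $V=\pm U$ with an independent fair sign shows that $\theta_1=\theta_2=EU^4$. If $F$ is asymmetric and has a positive density near zero, the same proposition gives $\theta_2<\theta_1$.

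We use three conditions. All limits are taken as $n\to\infty$, and $p,\eta,\Lambda,s$ are given sequences.

**Condition 1.** For each $i$, some increasing affine function of $X_{i1}$ has a density with values in $[1-\eta,1+\eta]$ with respect to some $F_i\in\mathcal F$.

When $\eta=0$, this says that the standardized marginals belong to $\mathcal F$.

**Condition 2.** $p\to\infty$, $\log p/n\to0$ and $\eta\to0$.

**Condition 3.** The largest eigenvalue of $\Gamma$ is at most $\Lambda$, and $|G|\le s$. Here $2\le\Lambda=p^{o(1)}$, and $s=p^{\beta+o(1)}$ is a positive integer, with $0\le\beta\le1$.

Condition 3 covers matrices with $p^{o(1)}$ nonzero entries in each row. These include the example in Theorem 2 of Jiang (2013) and his banded Model 4.2, but not his dense Model 4.1.

For $c>0$, let $\mathcal P(c)$ be the set of laws of $X_1$ that satisfy Conditions 1 and 3 and have $|\rho_{ij}|\ge c\lambda$ on $G$. Put
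$$\tau=\max\{\sqrt{2\theta_1},\,2\sqrt{\theta_2}\},\qquad c_T=\tau+\sqrt{2\beta\theta_1}.$$
We shall show that:

(i) when $c>c_T$, one threshold is consistent uniformly over $\mathcal P(c)$;

(ii) when $c<c_T$, there is an example in which all thresholds fail simultaneously.

**Theorem 1.** *Assume Condition 2 and let $c>c_T$. For every constant $t_0$ with $\tau<t_0<c-\sqrt{2\beta\theta_1}$,*
$$\inf_{\mathcal P(c)}\mathrm{pr}\{\hat G(t_0\lambda)=G\}\to1.$$

Our example also applies to the rule of Cai and Liu (2011), which is
$$\hat G_S(t)=\{(i,j):i<j,\ |s_{ij}|\ge t\hat\theta_{ij}^{1/2}\},\qquad \hat\theta_{ij}=\frac1n\sum_{l=1}^n\{(X_{il}-\bar X_i)(X_{jl}-\bar X_j)-s_{ij}\}^2.$$
Put $c_S=(2+\sqrt{2\beta})\sqrt{\theta_1}$.

**Theorem 2.** *Assume Condition 2.*

*(a) If $c<c_T$, there are laws in $\mathcal P(c)$, with all marginals in $\mathcal F$, for which*
$$\mathrm{pr}\{\hat G(t)=G\text{ for some }t\}\to0.$$

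*(b) If $c<c_S$ and $\log p=o(n^{1/3})$, the same statement holds with $\hat G_S$ in place of $\hat G$.*

Part (a) rules out data-driven thresholds as well as fixed ones. Since $c_S>c_T$ whenever $\theta_2<\theta_1$, part (b) shows that studentizing then strictly increases the worst-case gap.

The proofs also show that $\tau$ is the largest possible limit in probability of $\max_{i<j}|r_{ij}|/\lambda$ for uncorrelated coordinates with marginals in $\mathcal F$. It takes the place of the constant 2 for independent coordinates.

## 3. Extension to arbitrary selection rules

A selection rule $\tilde G$ is any, possibly randomized, function of the data whose value is a set of pairs. It may depend on all the parameters of the class. Define
$$c_*=\max\{(\sqrt2+\sqrt{2\beta})\sqrt{\theta_1},\ (2+\sqrt{2\beta})\sqrt{\theta_2}\}.\tag{3}$$

The following rule uses two thresholds. Let $\hat Z_{il}=(X_{il}-\bar X_i)/s_{ii}^{1/2}$. For positive constants $M,\varepsilon,\gamma$, call the pair $(i,j)$ *flagged* if
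$$\hat q_{ij}=\frac1n\sum_{l=1}^n(\hat Z_{il}^2\wedge M)(\hat Z_{jl}^2\wedge M)>\theta_2+2\varepsilon.$$
Select the pair when
$$|r_{ij}|\ge\begin{cases}(\sqrt{2\theta_1}+\gamma)\lambda,&\text{if it is flagged},\\ (2\sqrt{\theta_2}+\gamma)\lambda,&\text{otherwise}.\end{cases}\tag{4}$$

**Theorem 3.** *Assume Condition 2.*

*(a) If $c>c_*$, then for suitable $M,\varepsilon,\gamma$ the rule (4) satisfies $\inf_{\mathcal P(c)}\mathrm{pr}(\tilde G=G)\to1$.*

*(b) If $c<c_*$ and $\eta/\lambda\to\infty$, then*
$$\sup_{\tilde G}\ \inf_{\mathcal P(c)}\mathrm{pr}(\tilde G=G)\to0.$$

**Corollary 1.** *We have $c_*\le c_T\le(5/2-\sqrt2)c_*$, and the upper bound is attained for some $\mathcal F$ with $\beta=1$. Moreover, $c_*<c_T$ if and only if $\beta>0$ and $\theta_2<\theta_1<2\theta_2$.*

In the range where universal thresholding can be beaten, (4) gives the noisier pairs the *lower* threshold. It can do so because there are few of them.

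The assumption $\eta/\lambda\to\infty$ says that the marginals are not known to within the sampling error. Exact knowledge of them allows the use of control variates, as in Bickel et al. (1991). Let $\mathcal F=\{F\}$, and let $\mathcal P_F(c)$ consist of the laws in $\mathcal P(c)$ under which every $X_{i1}$ has law $F$. Locations and scales are then known too. Define
$$\theta_F=\max_{(U,V)}\ \inf_f\ E\{UV-f(U)-f(V)\}^2.\tag{5}$$
The maximum is over exchangeable pairs with marginals $F$ and $EUV=0$. The infimum is over bounded continuous $f$ with $\int f\,dF=0$. Let $c_F$ be given by (3) with $\theta_F$ in place of $\theta_1$.

**Theorem 4.** *Under Condition 2, $\sup_{\tilde G}\inf_{\mathcal P_F(c)}\mathrm{pr}(\tilde G=G)$ tends to 1 if $c>c_F$ and to 0 if $c<c_F$.*

By Theorems 1 and 2, the constant for universal thresholding over $\mathcal P_F(c)$ is still $c_T$.

**Corollary 2.** *We have $c_F\le c_T\le(1+\sqrt2)c_F$. For each $\beta$, the supremum of $c_T/c_F$ over standardized sub-Gaussian laws $F$ is $1+\sqrt2$.*

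## 4. Numerical illustration

In the following two models the constants are available in closed form, so no simulation is involved.

**Model 4.1 (Symmetric).** Let $\mathcal F=\{N(0,1)\}$. Then $\theta_1=\theta_2=3$ and $c_T=c_*=c_F=\sqrt3(2+\sqrt{2\beta})$.

**Model 4.2 (Skewed).** For real $m\ge1$, let $\mathcal F=\{F_m\}$, where $F_m$ is a mixture of three components:

- with probability $1/2$, a fair sign;
- with probability $1/(2m)$, the mean-zero law on $\{-1,m\}$;
- with the remaining probability, zero.

Let $U\sim F_m$. Put $V=-U$ on the first component and $V=U$ otherwise. Then $EUV=0$ and $EU^2V^2=EU^4$, which is maximal by the Cauchy–Schwarz inequality. Since $-1$ is the only negative value of $U$, formula (2) reduces to $E(U_+^3+U_+^2)$. Therefore
$$\theta_1=(m^2-m+2)/2,\qquad\theta_2=(m+1)/2.\tag{6}$$

Table 1: Separation constants. The column $4\sqrt{\theta_1}$ corresponds to the sufficient condition of Cai and Liu (2011).

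| Marginal | $\theta_1$ | $\theta_2$ | $4\sqrt{\theta_1}$ | $c_S,\ c_T,\ c_*$ for $\beta=0$ | $c_S,\ c_T,\ c_*$ for $\beta=1$ |
|---|---|---|---|---|---|
| Normal | 3 | 3 | 6.93 | 3.46, 3.46, 3.46 | 5.91, 5.91, 5.91 |
| $F_2$ | 2 | 1.5 | 5.66 | 2.83, 2.45, 2.45 | 4.83, 4.45, 4.18 |
| $F_3$ | 4 | 2 | 8.00 | 4.00, 2.83, 2.83 | 6.83, 5.66, 5.66 |
| $F_7$ | 22 | 4 | 18.76 | 9.38, 6.63, 6.63 | 16.01, 13.27, 13.27 |

Universal thresholding attains $c_*$ in every case in Table 1 except $F_2$ with $\beta=1$. For all three skewed marginals it needs a smaller gap than studentized thresholding.

## Appendix A. Technical details

Write $Z_{il}=(X_{il}-\mu_i)/\sigma_{ii}^{1/2}$, $Z_i=Z_{i1}$ and
$$u_{ij}=\frac1n\sum_{l=1}^nZ_{il}Z_{jl},\qquad q_{ij}=EZ_i^2Z_j^2.$$
To prove a statement uniformly over a class, we prove it along an arbitrary sequence of members.

The bivariate laws with marginals in $\mathcal F$ form a weakly compact set. On this set, the expectation of a continuous function of polynomial growth is continuous. Let $g_1,g_2,\ldots$ enumerate the functions $\cos(rx)$ and $\sin(rx)$ with $r$ rational. By uniqueness of Fourier transforms, $E(U\mid V)=0$ if and only if $EUg_k(V)=0$ for all $k$. Both maxima in (1) are therefore attained, and so is the maximum in (5), by upper semicontinuity. Interchanging $U$ and $V$ with probability $1/2$ preserves the constraints and the objective in (1). Since $\mathcal F$ is convex, the maximizers may be taken exchangeable.

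The affine function in Condition 1 has mean $O(\eta)$ and variance $1+O(\eta)$. Hence, under Condition 2, the $Z_i$ are uniformly sub-Gaussian for large $n$. Every sequence of pairs $(Z_i,Z_j)$ with $n\to\infty$ has a subsequence converging weakly, together with the expectations above, to a pair with marginals in $\mathcal F$. In particular, for each fixed $C$,
$$q_{ij}\le\theta_1+o(1)\quad\text{uniformly over pairs with }|\rho_{ij}|\le C\lambda.\tag{A.1}$$

**Lemma 1.** *For each $n$ let $\xi_1,\ldots,\xi_n$ be independent and centred, with $E\exp(\delta'|\xi_l|)\le K$ for fixed $\delta',K>0$. Let $\bar\xi$ be their average and $v_n$ their average variance. Fix $x,v>0$ and assume Condition 2.*

*(a) If $v_n\le v+o(1)$, then $\mathrm{pr}(|\bar\xi|\ge x\lambda)\le p^{-x^2/(2v)+o(1)}$.*

*(b) If $v_n\to v$, then $\mathrm{pr}(\bar\xi\ge x\lambda)=p^{-x^2/(2v)+o(1)}$.*

*Proof.* For each fixed real $y$, Taylor expansion gives
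$$\log E\exp\{y(\log p)\bar\xi/\lambda\}=\sum_l\log E\exp(y\lambda\xi_l)=\{y^2v_n/2+O(\lambda)\}\log p.$$
Markov's inequality with $y=\pm x/v$ gives (a). In case (b), the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) shows that $\bar\xi/\lambda$ obeys a large deviation principle with speed $\log p$ and rate function $x^2/(2v)$. ∎

By the union bound, at most $p^{\alpha+o(1)}$ averages satisfying (a) uniformly obey
$$\max|\bar\xi|\le\{\sqrt{2\alpha v}+o_p(1)\}\lambda.\tag{A.2}$$
For $p^{\alpha+o(1)}$ independent averages satisfying (b) uniformly,
$$\max\bar\xi=\{\sqrt{2\alpha v}+o_p(1)\}\lambda,\tag{A.3}$$
and the same holds for $\max(-\bar\xi)$. When $\alpha=0$, (A.3) follows from (A.2). When $\alpha>0$ and $0<x<\sqrt{2\alpha v}$, the probability that all the averages are below $x\lambda$ is at most $\exp\{-p^{\alpha-x^2/(2v)+o(1)}\}\to0$.

By (A.2), the quantities $\bar Z_i$, $u_{ii}-1$ and $u_{ij}-\rho_{ij}$ are uniformly $O_p(\lambda)$. Thus, uniformly in $i,j$,
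$$r_{ij}=u_{ij}\{1+O_p(\lambda)\}+O_p(\lambda^2).\tag{A.4}$$

The next proposition evaluates $\theta_2$. Its maximizer comes from the two-point disintegration of Pinelis (2009), who proved extremal properties of it among such disintegrations. Here the comparison is with all couplings whose two conditional means vanish. Identity (A.5) is a form of the zero-bias identity of Goldstein and Reinert (1997).

**Proposition 1.** *Let $F$ be a sub-Gaussian law with mean 0 and variance 1.*

*(a) If $U,V\sim F$ and $E(U\mid V)=E(V\mid U)=0$, then $EU^2V^2\le v(F)$. Equality is attained by variables that are independent, identically distributed and centred given a variable $\Theta$.*

*(b) Suppose that $F$ is asymmetric and gives positive mass to $(-x,0)$ and $(0,x)$ for every $x>0$. Then $\theta_1>\theta_2$ for $\mathcal F=\{F\}$.*

*Proof.* (a) Since $EU^3V=EUV^3=0$, we have $2EU^2V^2=E\{-UV(U-V)^2\}$. For $a,b\ge0$,
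$$ab(a+b)=\int_0^a\!\!\int_0^b2(x+y)\,dy\,dx.$$
It follows that
$$-UV(U-V)^2\le|U-V|\int_0^\infty\!\!\int_0^\infty2(x+y)\,\mathcal I(U\vee V>x,\ U\wedge V\le-y)\,dx\,dy,$$
where $\mathcal I$ is the indicator function. Indeed, equality holds if $UV<0$, and otherwise the left side is nonpositive. For every real $u$, the conditional mean assumptions give
$$E\{|U-V|\,\mathcal I(U\wedge V\le u<U\vee V)\}=E[(U-V)\{\mathcal I(U>u)-\mathcal I(V>u)\}]=2H(u).\tag{A.5}$$
The event in the double integral is contained in the event in (A.5), both for $u=x$ and for $u=-y$. Taking expectations proves the inequality.

For $0<z<H(0)$ put
$$a(z)=\sup\{x>0:H(x)>z\},\qquad b(z)=\sup\{y>0:H(-y)>z\}.$$
The images of Lebesgue measure under $a$ and $-b$ are $|x|\,dF(x)$ on $(0,\infty)$ and $(-\infty,0)$, respectively. Let $\Theta$ have density $1/a+1/b$ on $(0,H(0))$, and mass $F(\{0\})$ at an extra point where $a=b=0$. Given $\Theta$, draw $U$ and $V$ independently from the mean-zero law on $\{-b(\Theta),a(\Theta)\}$. The two values receive weights $dz/a$ and $dz/b$, so $U,V\sim F$. Their conditional variance is $ab$, and hence
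$$EU^2V^2=\int_0^{H(0)}ab(a+b)\,dz=\int_0^\infty\!\!\int_0^\infty2(x+y)\,\mathrm{Leb}\{z:a(z)>x,\ b(z)>y\}\,dx\,dy=v(F).$$

(b) Both $a(z)$ and $b(z)$ tend to zero as $z\uparrow H(0)$. By asymmetry they differ on a set of positive measure. Thus, for large $M$, $(a-b)^2$ is not almost everywhere constant on $\{0<a+b\le M\}$. Choose $\phi(\Theta)$ supported on this set, with $|\phi|\le M^{-2}$, such that
$$E(\phi a^2b^2)=0<E\{\phi a^2b^2(a-b)^2\}.$$
Reweight the law of $(\Theta,U,V)$ by $1+\phi UV$. The marginals and the relation $EUV=0$ are preserved. Since $E(U^3\mid\Theta)=ab(a-b)$, the value of $EU^2V^2$ increases by $E\{\phi a^2b^2(a-b)^2\}$. ∎

The following proposition is the key to the upper bounds.

**Proposition 2.** *Assume Conditions 1–3. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, the set $D_\varepsilon=\{(i,j):i<j,\ q_{ij}>\theta_2+\varepsilon\}$ has at most $C\Lambda p$ elements.*

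*Proof.* Call $(i,j)$ *$N$-regular* if $|EZ_ig_k(Z_j)|\le1/N$ and $|EZ_jg_k(Z_i)|\le1/N$ for all $k\le N$. There is an $N$ such that, for $n\ge N$, no $N$-regular pair lies in $D_\varepsilon$. Otherwise a subsequence of counterexamples would converge to a pair $(U,V)$ with marginals in $\mathcal F$, vanishing conditional means, and $EU^2V^2\ge\theta_2+\varepsilon$. This contradicts (1).

For a variable $W$ with $|W|\le1$, let $d_i=EZ_iW$. Then
$$\|d\|^2=E\Big(W\sum_id_iZ_i\Big)\le(d^T\Gamma d)^{1/2}\le\Lambda^{1/2}\|d\|.$$
So at most $N^2\Lambda$ indices have $|d_i|>1/N$. Taking $W=g_k(Z_j)$ for $k\le N$ and $j\le p$ shows that at most $N^3\Lambda p$ pairs fail to be $N$-regular. ∎

The lower bounds use two designs. Each consists of a law $Q$ for one observation $(Y_1,\ldots,Y_p)$, a set of candidate pairs $e$, and bounded scores $h_e$ with $E_Qh_e=0$ and $E_Qh_e^2=1$. We write $J=E_Q(h_eY_iY_j)$ for $e=(i,j)$, and $\bar h_e$ for the average of $h_e$ over the $n$ observations.

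*Design 1.* Fix $(U,V)$ with marginals in $\mathcal F$ and $EUV=0$, and a bounded function $h(U,V)$ with mean 0 and variance 1. The candidate pairs $(Y_1,Y_2),(Y_3,Y_4),\ldots$ are independent copies of $(U,V)$, and $h_e=h(Y_i,Y_j)$. A leftover coordinate is independent of the others and has a law in $\mathcal F$.

*Design 2.* Take $F\in\mathcal F$ with $v(F)=\theta_2$. Given $\Theta$, draw all the $Y_i$ independently as in Proposition 1(a). Every pair is a candidate. For a large fixed $M$ put
$$v_M=E\{a^2b^2\mathcal I(a+b\le M)\},\qquad w_i=v_M^{-1/4}Y_i\,\mathcal I(a+b\le M),\qquad h_{ij}=w_iw_j.$$
Then $J=\sqrt{v_M}$, which tends to $\sqrt{\theta_2}$ as $M\to\infty$. Each observation has its own independent copy $\Theta_l$ of $\Theta$.

**Lemma 2.** *Assume Condition 2. In Design 2, the maximum of $\bar h_{ij}$ over the pairs from any given set of at least $p/2$ coordinates is at least $\{2-o_p(1)\}\lambda$.*

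*Proof.* Put $\nu_l=E(w_{il}^2\mid\Theta_l)$, so that $E\nu_l^2=1$. With probability tending to one, $|n^{-1}\sum_l\nu_l^2-1|\le n^{-1/4}$. Condition on values of $\Theta_1,\ldots,\Theta_n$ with this property. Fix $0<x<2$ and let $A_{ij}=\{\bar h_{ij}\ge x\lambda\}$. Lemma 1(b) gives $\mathrm{pr}(A_{ij})=p^{-x^2/2+o(1)}$. Events with disjoint indices are independent.

Given also $w_{i1},\ldots,w_{in}$, the averages $\bar h_{ij}$ and $\bar h_{ik}$ are independent and centred. Their summands have average variance $n^{-1}\sum_lw_{il}^2\nu_l$. By Hoeffding's inequality, this exceeds $n^{-1}\sum_l\nu_l^2+\lambda^{1/2}$ with probability at most $\exp(-c'n\lambda)=p^{-c'/\lambda}$, for a constant $c'>0$. Lemma 1(a) therefore gives $\mathrm{pr}(A_{ij}\cap A_{ik})\le p^{-x^2+o(1)}$.

If $N$ counts the events $A_{ij}$ that occur, then
$$EN=p^{2-x^2/2+o(1)},\qquad\mathrm{var}\,N\le EN+p^{3-x^2+o(1)}=o\{(EN)^2\}.$$
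Chebyshev's inequality gives $\mathrm{pr}(N>0)\to1$. ∎

**Lemma 3.** *Assume Condition 2. Consider Design $\alpha\in\{1,2\}$ and let $0<c<(\sqrt{2\alpha}+\sqrt{2\beta})J$. For large $n$ there is a finite family of laws that satisfy Condition 3 and have $|\rho_{ij}|\ge c\lambda$ on $G$, over which the largest average success probability of a selection rule tends to zero. Their marginal densities with respect to those of $Q$ are uniformly $1+O(\lambda)$. The marginals are exactly those of $Q$ in Design 2, and also in Design 1 if $E(h\mid U)=E(h\mid V)=0$.*

*Proof.* Choose $\kappa$ with $c/J<\kappa<\sqrt{2\alpha}+\sqrt{2\beta}$, and let $s'=s\wedge\lfloor p/8\rfloor=p^{\beta+o(1)}$. For each set $G$ of $s'$ disjoint candidate pairs, define
$$dP_G/dQ=\prod_{e\in G}(1+\kappa\lambda h_e).$$
For large $n$ this is a probability law. In Design 1 the candidate pairs remain independent. In Design 2 the pairs of $G$ and the remaining coordinates are independent given $\Theta$, and each coordinate keeps its centred conditional law. The claims about the marginals follow. In both designs the correlations vanish off $G$ and equal $\kappa\lambda J+O(\lambda^2)\ge c\lambda$ on $G$. The largest eigenvalue is at most 2.

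Draw $G$ uniformly. In Design 2, reveal $\Theta_1,\ldots,\Theta_n$ as well, which can only help. The best rule then maximizes $\sum_{e\in G}\ell_e$, where $\ell_e=\sum_l\log(1+\kappa\lambda h_{el})$. Let $G^0$ be the set of candidate pairs sharing no coordinate with the true $G$. Taylor expansion and Hoeffding's inequality for the averages of $h_e^2$ give
$$\ell_e/\log p=\kappa\bar h_e/\lambda-\kappa^2/2+o_p(1)$$
uniformly over $G\cup G^0$.

By (A.3) in Design 1 and Lemma 2 in Design 2,
$$\max_{e\in G^0}\bar h_e\ge\{\sqrt{2\alpha}-o_p(1)\}\lambda.$$
For $e\in G$, the averages $\bar h_e$ are independent, have mean $\kappa\lambda\{1+o(1)\}$, and have summands with average variance $1+o(1)$. In Design 2 these statements hold conditionally on the $\Theta_l$, on the event used in Lemma 2. Indeed, the $l$th summand then has mean $\kappa\lambda\nu_l^2$ and variance $\nu_l^2+O(\lambda)$. Hence (A.3) gives
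$$\min_{e\in G}\bar h_e=\{\kappa-\sqrt{2\beta}+o_p(1)\}\lambda.$$
Since $\kappa-\sqrt{2\beta}<\sqrt{2\alpha}$, with probability tending to one the likelihood is strictly increased by exchanging a pair of $G$ for a pair of $G^0$. The best rule then fails. ∎

**Proof of Theorem 1.** Fix $\varepsilon>0$. By Proposition 2 and (A.1), there are at most $p^{1+o(1)}$ null pairs in $D_\varepsilon$, each with variance at most $\theta_1+o(1)$. The other null pairs have variance at most $\theta_2+\varepsilon$. Applying (A.2) to the two groups and letting $\varepsilon\downarrow0$, we obtain
$$\max_{i<j,\ (i,j)\notin G}|u_{ij}|\le\{\tau+o_p(1)\}\lambda.$$

By (A.2), there is a constant $C_0$ such that $\max|u_{ij}-\rho_{ij}|\le C_0\lambda$ with probability tending to one. On this event, pairs with $|\rho_{ij}|>(c+C_0)\lambda$ have $|u_{ij}|\ge c\lambda$. To the other pairs of $G$ we apply (A.1) and (A.2) with $\alpha=\beta$. Together these give
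$$\min_{(i,j)\in G}|u_{ij}|\ge\{c-\sqrt{2\beta\theta_1}-o_p(1)\}\lambda.\tag{A.6}$$
The theorem follows from (A.4). ∎

**Proof of Theorem 2.** The class $\mathcal P(c)$ shrinks as $c$ increases, so we may assume $c>\sqrt{2\beta\theta_1}$. Let $\pi$ be an exchangeable law attaining $\theta_1$, and let $\pi'$ be the law of $(U,U)$ with the same marginals. Form three independent groups of coordinates:

1. $\lfloor p/8\rfloor$ independent pairs with law $\pi$;
2. $s\wedge\lfloor p/8\rfloor$ independent pairs with law $(1-c\lambda)\pi+c\lambda\pi'$;
3. the remaining coordinates, at least $p/2$ in number, drawn as in Design 2.

All marginals lie in $\mathcal F$. The set $G$ consists of the pairs in the second group, and each has correlation $c\lambda$. The law therefore belongs to $\mathcal P(c)$.

By (A.3), the largest $u_{ij}$ over the listed pairs of the first group is $\{\sqrt{2\theta_1}+o_p(1)\}\lambda$, and
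$$\min_G|u_{ij}|=\{c-\sqrt{2\beta\theta_1}+o_p(1)\}\lambda.$$
In the third group, $Y_iY_j-\sqrt{v_M}\,h_{ij}$ is centred with variance $\theta_2-v_M$. Lemma 2 and (A.2) show that the largest $u_{ij}$ there is at least
$$\{2\sqrt{v_M}-2\sqrt{\theta_2-v_M}-o_p(1)\}\lambda.$$
As $M$ is arbitrary, it is at least $\{2\sqrt{\theta_2}-o_p(1)\}\lambda$. If $c<c_T$, (A.4) now shows that some null $|r_{ij}|$ exceeds $\min_G|r_{ij}|$ with probability tending to one. This proves (a).

For (b), with probability tending to one all $Z_{il}^2$ are at most $C\log(np)$, for a suitable constant $C$. Bernstein's inequality after truncation at this level gives
$$\max_{i<j}\Big|\frac1n\sum_lZ_{il}^2Z_{jl}^2-q_{ij}\Big|=O_p\{\lambda+\lambda^2\log^2(np)\}+o(1)=o_p(1).$$
In this example the sample means and the off-diagonal $s_{ij}$ are uniformly $O_p(\lambda)$. The triangle inequality in the empirical $L^2$ norm thus gives $\hat\theta_{ij}^{1/2}=q_{ij}^{1/2}+o_p(1)$ uniformly. The largest studentized entry in the third group is at least $\{2-o_p(1)\}\lambda$. The smallest on $G$ is $\{c/\sqrt{\theta_1}-\sqrt{2\beta}+o_p(1)\}\lambda$, which is smaller when $c<c_S$. ∎

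**Proof of Theorem 3.** (a) Put $\gamma=(c-c_*)/2$. Choose $\varepsilon$ so that $2\sqrt{\theta_2+4\varepsilon}<2\sqrt{\theta_2}+\gamma$. Then choose $M$ so that, for large $n$ and all pairs,
$$0\le q_{ij}-E\{(Z_i^2\wedge M)(Z_j^2\wedge M)\}\le\varepsilon.$$
The function $x^2\wedge M$ is bounded and Lipschitz, and $\max_in^{-1}\sum_l|\hat Z_{il}-Z_{il}|=O_p(\lambda)$. By Hoeffding's inequality, $\hat q_{ij}$ is therefore uniformly within $o_p(1)$ of the truncated expectation. With probability tending to one, all flagged pairs lie in $D_\varepsilon$ and all unflagged pairs lie outside $D_{4\varepsilon}$.

These two sets are deterministic, so (A.2) applies to them. Together with Proposition 2, (A.1) and (A.6), it gives the following bounds on $|u_{ij}|/\lambda$, up to uniform $o_p(1)$ terms.

| | Null pairs: at most | Pairs in $G$: at least |
|---|---|---|
| Flagged | $\sqrt{2\theta_1}$ | $c-\sqrt{2\beta\theta_1}$ |
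| Unflagged | $2\sqrt{\theta_2+4\varepsilon}$ | $c-\sqrt{2\beta(\theta_2+4\varepsilon)}$ |

In each row the threshold constant in (4) lies strictly between the two bounds. Part (a) follows from (A.4).

(b) If $c<(2+\sqrt{2\beta})\sqrt{\theta_2}$, apply Lemma 3 to Design 2 with $M$ large. Otherwise $c<(\sqrt2+\sqrt{2\beta})\sqrt{\theta_1}$. Use Design 1 with $(U,V)$ attaining $\theta_1$, and obtain $h$ by truncating $UV$ at $\pm M$ and standardizing. Then $J\to\sqrt{\theta_1}$ as $M\to\infty$, so Lemma 3 applies for large $M$. Its laws satisfy Condition 1 because $\eta/\lambda\to\infty$. ∎

**Proof of Corollary 1.** Put $d=\sqrt{2\beta}\le\sqrt2$. Then
$$c_T=\max\{(\sqrt2+d)\sqrt{\theta_1},\ 2\sqrt{\theta_2}+d\sqrt{\theta_1}\}.\tag{A.7}$$
Comparison with (3) gives $c_*\le c_T$ and the criterion for strict inequality. Also $\sqrt{\theta_1}\le c_*/(\sqrt2+d)$ and $\sqrt{\theta_2}\le c_*/(2+d)$, so
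$$\frac{c_T}{c_*}\le\frac2{2+d}+\frac d{\sqrt2+d}.$$
The right side increases on $[0,\sqrt2]$ from 1 to $5/2-\sqrt2$. The last value is attained when $\beta=1$ and $\theta_1/\theta_2=(1+\sqrt2)^2/4$. By (6) and continuity, this ratio occurs in Model 4.2 for some $m\in(2,3)$. ∎

**Proof of Theorem 4.** The expectation in (5) is continuous and affine in the law of $(U,V)$, which ranges over a compact convex set. It is convex in $f$ and continuous in the supremum norm. By the minimax theorem of Sion (1958), the maximum and infimum can be interchanged. So for every $\varepsilon'>0$ there is one $f$ for which the expectation is at most $\theta_F+\varepsilon'$ under all these laws.

Let
$$\tilde u_{ij}=\frac1n\sum_l\{X_{il}X_{jl}-f(X_{il})-f(X_{jl})\}.$$
Its summands have mean $\rho_{ij}$ and are uniformly sub-exponential. By symmetrization and compactness, as for (A.1), their variance is at most $\theta_F+\varepsilon'+o(1)$ when $|\rho_{ij}|\le C\lambda$. For flagged pairs in (4), use $\tilde u_{ij}$ in place of $r_{ij}$ and $\theta_F+\varepsilon'$ in place of $\theta_1$. For $c>c_F$ and small $\varepsilon'$, the proofs of (A.6) and Theorem 3(a) give uniform consistency.

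For the lower bound, Design 2 already has exact marginals. It remains to find a Design 1 with $E(h\mid U)=E(h\mid V)=0$ and $J\ge\sqrt{\theta_F}-\varepsilon'$. Let $\pi$ attain (5), and give $(U,V)$ the law $(1-\omega)\pi+\omega F\otimes F$ with $0<\omega<1$. On bounded mean-zero functions, the operator $Kf(u)=E\{f(V)\mid U=u\}$ has norm at most $1-\omega$ in $L^\infty(F)$.

Let $\phi_M$ be $UV$ truncated at $\pm M$ and centred. Put
$$f_M=(I+K)^{-1}E(\phi_M\mid U=\cdot\,),\qquad h_M=\phi_M-f_M(U)-f_M(V).$$
Then $h_M$ is bounded and $E(h_M\mid U)=0$. By symmetry, $E(h_M\mid V)=0$ too. Thus $h_M$ is the projection of $\phi_M$ on the orthogonal complement of the additive functions of $(U,V)$. It converges in $L^2$ to the projection $h_\infty$ of $UV$. Bounded continuous functions are dense in $L^2(F)$, so (5) gives
$$Eh_\infty^2=\lim_{M\to\infty}E\{UV-f_M(U)-f_M(V)\}^2\ge(1-\omega)\theta_F.$$
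With $h=h_M/(Eh_M^2)^{1/2}$ we have $J\to(Eh_\infty^2)^{1/2}$ as $M\to\infty$. Take $\omega$ small and $M$ large, and apply Lemma 3. ∎

**Proof of Corollary 2.** Taking $f=0$ in (5) gives $\theta_F\le\theta_1$, so $c_F\le c_T$. Next, mix an exchangeable law attaining $\theta_1$, with weight $\omega=\sqrt2-1$, and $F\otimes F$, with weight $1-\omega$. If $f$ has $L^2(F)$ norm $y$, the expectation in (5) under this mixture is at least
$$\omega(\sqrt{\theta_1}-2y)_+^2+2(1-\omega)y^2\ge\frac{\theta_1}{1/\omega+2/(1-\omega)}=\frac{\theta_1}{(1+\sqrt2)^2},$$
by the Cauchy–Schwarz inequality. Hence $\sqrt{\theta_1}\le(1+\sqrt2)\sqrt{\theta_F}$. The first term in (A.7) is therefore at most $(1+\sqrt2)c_F$. Since $d/(\sqrt2+d)\le1/2$, the second is at most $\{1+(1+\sqrt2)/2\}c_F$, which is smaller.

For sharpness take $F=F_m$ with $m>1$. Let $q=1/\{2m(m+1)\}$ be its mass at $m$, and put
$$f(x)=\zeta m^2\{\mathcal I(x=m)-q\},\qquad\zeta=1/(2+\sqrt2).$$
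Write $A=\mathcal I(U=m)$ and $B=\mathcal I(V=m)$. Since $|U-mA|\le1$, $|V-mB|\le1$ and $m^2q\le1/2$, under every coupling
$$UV-f(U)-f(V)=m^2(AB-\zeta A-\zeta B)+R,\qquad ER^2=O(1),$$
uniformly in $m$. Because $(1-2\zeta)^2=2\zeta^2=(1+\sqrt2)^{-2}$, the first term has second moment $m^4q/(1+\sqrt2)^2$ under every coupling. By (6), $m^4q\sim\theta_1$ and $\theta_2=o(\theta_1)$ as $m\to\infty$. Thus $\theta_F\sim\theta_1/(1+\sqrt2)^2$, and $c_T/c_F\to1+\sqrt2$. ∎

## References

Bickel, P.J., Levina, E., 2008. Covariance regularization by thresholding. Annals of Statistics 36, 2577–2604.

Bickel, P.J., Ritov, Y., Wellner, J.A., 1991. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. Annals of Statistics 19, 1316–1346.

Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B., 2018. Variable selection with Hamming loss. Annals of Statistics 46, 1837–1875.

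Cai, T., Jiang, T., 2011. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. Annals of Statistics 39, 1496–1525.

Cai, T., Liu, W., 2011. Adaptive thresholding for sparse covariance matrix estimation. Journal of the American Statistical Association 106, 672–684.

Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer, New York.

Gao, Z., Stoev, S., 2020. Fundamental limits of exact support recovery in high dimensions. Bernoulli 26, 2605–2638.

Goldstein, L., Reinert, G., 1997. Stein's method and the zero bias transformation with application to simple random sampling. Annals of Applied Probability 7, 935–952.

Jiang, B., 2013. Covariance selection by thresholding the sample correlation matrix. Statistics and Probability Letters 83, 2492–2498.

Pinelis, I., 2009. Optimal two-value zero-mean disintegration of zero-mean random variables. Electronic Journal of Probability 14, 663–727.

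Rothman, A.J., Levina, E., Zhu, J., 2009. Generalized thresholding of large covariance matrices. Journal of the American Statistical Association 104, 177–186.

Sion, M., 1958. On general minimax theorems. Pacific Journal of Mathematics 8, 171–176.
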